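\documentclass[twocolumn,amsmath,amssymb]{revtex4}

\newcommand{\tr}{{\rm tr}}
\newcommand{\kT}{k_{\rm B}T}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\ath}{{\rm artanh}}

\begin{document}

\title{Minimal Energy Cost of Which-Path Detection in a Balanced Two-Path Interferometer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\pacs{05.70.Ln, 03.65.Ta, 03.67.-a}

\begin{abstract}
The least average work needed to measure a qubit and erase the memory is determined as a function of the distinguishability $D$ gained and the visibility $V$ retained. For nondemolition measurements of two equiprobable states, with a finite memory and bath of arbitrary size, the infimum at every point with $D,V\geq0$ and $D^2+V^2<1$ is $\kT[\ln2-h((1+\sqrt\eta)/2)]$, where $\eta=D^2/(1-V^2)$ and $h$ is the binary entropy. Near the quantum limit $\eta=1$, an arbitrarily weak measurement therefore costs almost as much as a projective one. At fixed $D$ and $V$, the mutual-information bound of Sagawa and Ueda can be approached only if $D+V\leq1$. A related lower bound is proved for measurements on any finite-dimensional system.
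\end{abstract}

\maketitle

A detector that is used repeatedly must be reset, and the cycle consumes work~\cite{Szilard,Landauer,Bennett}. Sagawa and Ueda showed, under an assumption on the post-measurement state, that measurement and erasure together cost at least $\kT I$, where $I$ is the information gained~\cite{SU}. Their bound takes no account of how much coherence the measurement leaves behind. Yet two detectors with the same outcome statistics can differ greatly in this respect. One may destroy an interference pattern completely, while the other preserves as much of it as the duality relation $D^2+V^2\leq1$ allows~\cite{Englert}. In this Letter we ask how much work it takes to leave the interference intact, and we answer the question exactly for two equiprobable paths.

Bounds of the form $\kT I$ have since been extended to general measurements~\cite{Jacobs,ANR,Minagawa,Latune}. They are attained by a quasi-static protocol that fully dephases the measured system~\cite{Latune}. Exact costs are known for projective measurements~\cite{ANR} and for extremal quantum operations~\cite{Aksak}. In our problem these results concern the two edges $V=0$ and $D^2+V^2=1$. Bedingham and Maroney proved that operations which preserve coherence generically produce excess heat, and left the attainable excess as an open problem~\cite{BM}. Ballesteros Ferraz and Elouard found, in a class of models, that a long sequence of weak measurements costs more than one strong measurement, although the cost of each step vanishes with its strength~\cite{Ferraz}. We determine the minimum over all memories and baths throughout the region between the two edges. In particular, we show that the cost of a single weak measurement cannot vanish unless $D^2/(1-V^2)$ does.

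We use the memory model of Ref.~\cite{SU}. All Hilbert spaces have finite but arbitrary dimension. The space of the memory M is an orthogonal sum $\bigoplus_k\mathbf H_k$, where $k$ labels the stored outcome and $k=0$ is the standard state. Sector $k$ has projector $P_k$, Hamiltonian $\hat H_k$, canonical state $\gamma_k$ at temperature $T$, and free energy $F_k$. A heat bath B has Hamiltonian $\hat H^{\rm B}$, canonical state $\gamma^{\rm B}$, and free energy $F^{\rm B}$. We call ${\rm A}={\rm M}+{\rm B}$ the apparatus. Its Hamiltonian is $\hat H^{\rm A}=\bigoplus_k\hat H_k+\hat H^{\rm B}$, and it starts in $\sigma=\gamma_0\otimes\gamma^{\rm B}$.

A system S in state $\rho$ interacts with A through an arbitrary unitary $U$, after which M is projected onto one of its sectors. Outcome $k$ has probability $p_k$ and leaves S in a state $\rho'_k$. The average state of the apparatus becomes
\begin{equation}
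\sigma'=\sum_kP_k\,\tr_{\rm S}[U(\rho\otimes\sigma)U^\dagger]\,P_k ,
\end{equation}
and the work of measurement is $W_{\rm meas}=\tr[\hat H^{\rm A}(\sigma'-\sigma)]$. A subsequent unitary that preserves the sectors can be absorbed into $U$, so outcome-dependent corrections of S are included. We do not impose the product form of the post-measurement state that is assumed in Ref.~\cite{SU}.

Erasure is a unitary on A alone that takes $\sum_kp_k\gamma_k\otimes\gamma^{\rm B}$ to a state in which M lies in $\mathbf H_0$. Its work $W_{\rm eras}$ is the increase of the mean energy of A. It satisfies~\cite{SU}
\begin{equation}
W_{\rm eras}\geq\kT H-\Delta F,
\label{eras}
\end{equation}
with $H=-\sum_kp_k\ln p_k$ and $\Delta F=\sum_kp_kF_k-F_0$. We study the total work $W=W_{\rm meas}+W_{\rm eras}$.

The information gain is $I=S(\rho)-\sum_kp_kS(\rho'_k)$~\cite{Groenewold}, where $S$ is the von Neumann entropy. It equals the QC-mutual information of Ref.~\cite{SU} when there is one measurement operator for each outcome. For the nondemolition measurements below, both quantities equal the classical mutual information between the path and the outcome.

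Let S now be a qubit with Pauli operators $X,Y,Z$, whose basis states $|0\rangle$ and $|1\rangle$ represent two paths. Let $p(k|x)$ be the outcome distribution for input $|x\rangle$, and let $\Lambda$ be the channel on S obtained by averaging over outcomes. The distinguishability achieved by the record and the visibility that survives are
\begin{equation}
D=\tfrac12\sum_k|p(k|0)-p(k|1)|,\quad V=\tfrac12\tr[X\Lambda(X)].
\label{DV}
\end{equation}
Let $f=\frac12\sum_x[1-\langle x|\Lambda(|x\rangle\langle x|)|x\rangle]$ be the probability that the path is changed. We call the measurement \emph{nondemolition} if $f=0$, as is the case for a which-path detector. We exclude the trivial case $|V|=1$ and put
\begin{equation}
\eta=\frac{D^2}{1-V^2}.
\end{equation}
The duality relation says that $\eta\leq1$. Our bounds involve the function
\begin{equation}
\phi(r)=\ln2-h\Big(\frac{1+r}2\Big)=\sum_{n\geq1}\frac{r^{2n}}{2n(2n-1)},
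\label{phi}
\end{equation}
where $h(q)=-q\ln q-(1-q)\ln(1-q)$. On $[0,1]$ it increases from $0$ to $\ln2$, and it is convex both in $r$ and in $r^2$.

Our first result is that every nondemolition measurement of a qubit in the state $\rho=\mathbf 1/2$ obeys
\begin{equation}
W\geq\kT\,\phi\!\left(\frac{D}{\sqrt{1-V^2}}\right),
\label{main}
\end{equation}
and that for all $D,V\geq0$ with $D^2+V^2<1$ the right-hand side is the infimum of $W$ over nondemolition measurements with these values. The proof is deferred to the end of the Letter. When $f=0$, $\sigma'$ depends only on the diagonal of $\rho$, so the same statement holds for the state $(|0\rangle+|1\rangle)/\sqrt2$ inside a balanced interferometer.

Equivalently, a work budget $W\leq\kT\phi(r)$ with $0<r\leq1$ confines the detector to the ellipse
\begin{equation}
D^2/r^2+V^2\leq1 .
\label{ellipse}
\end{equation}
The full circle of wave-particle duality requires $\kT\ln2$, and it requires this amount at every point with $D>0$, however small. For example, a detector with $D=0.06$ and $V=0.998$ costs more than $0.57\,\kT$. If its record is binary and symmetric, the bound $\kT I=\kT\phi(D)$ is only $0.0018\,\kT$.

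The effect does not depend on exact preservation of the path. For an arbitrary measurement of a qubit in the state $\mathbf 1/2$, we shall prove
\begin{equation}
W\geq\kT\,\phi\big([\sqrt\eta-2\sqrt f\,]_+\big),
\label{robust}
\end{equation}
where $[y]_+=\max(y,0)$. Inequality~(\ref{main}) is the case $f=0$.

We next ask when the cost can be as low as $\kT I$. Our second result, under the same assumptions as (\ref{main}), is
\begin{equation}
W\geq\kT I+\kT\,\phi\!\left(\frac{[D+V-1]_+}{\sqrt{1-V^2}}\right).
\label{excess}
\end{equation}
Conversely, for all $D,V\geq0$ with $D+V<1$, the infimum of $W-\kT I$ is zero. Cyclic feedback on a degenerate qubit extracts at most $\kT I$~\cite{SU08}. A Maxwell demon whose detector has $D+V>1$ therefore loses at least the last term of (\ref{excess}) in each cycle. That some excess must occur in this region is in line with the reversibility criterion of Ref.~\cite{BM}. Inequality~(\ref{excess}) bounds it by a term that tends to $\kT\phi(\sqrt\eta)$ as $V\to1$ at fixed $\eta$. A linear duality relation is also known for the success probability of unambiguous discrimination~\cite{Qureshi}. Here $D$ is the minimum-error quantity~(\ref{DV}), and the linear boundary has a thermodynamic origin.

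Our third result applies to any finite-dimensional S and any $U$. Let $\rho=w_0\rho_0+w_1\rho_1$, where $\rho_0,\rho_1$ are arbitrary states, $w_0+w_1=1$, and $0<w_0\leq w_1$. Define $D$ as in (\ref{DV}), with $\rho_0$ and $\rho_1$ as the inputs. Let $1-\delta$ be the entanglement fidelity of $\Lambda$ on $\rho$~\cite{Schumacher}, that is, the probability that a purification of $\rho$ is found unchanged. If $\delta>0$, then
\begin{equation}
W\geq\kT I+\kT\,\phi\!\left(\bigg[D\sqrt{\frac{w_0w_1}{\delta}}-\frac{\sqrt\delta}{w_0}\bigg]_+\right).
\label{general}
\end{equation}
Thus, at fixed $w_0$, a signal $D$ of order $\sqrt\delta$ entails an excess work of order $\kT$ even as the disturbance $\delta$ tends to zero. The model below attains (\ref{excess}) and (\ref{general}) in this weak limit. We do not claim that they are optimal at finite strength.

These bounds apply to linear detectors. Suppose that a nondemolition measurement of a qubit produces a Gaussian signal of unit variance and mean $\pm\mu$, which is digitized with its sign retained. Its quantum efficiency $\eta_{\rm q}$ is defined by $V=\exp(-\mu^2/2\eta_{\rm q})$~\cite{Clerk}. Since $D={\rm erf}(\mu/\sqrt2)$, the right-hand side of (\ref{main}) tends, as $\mu\to0$, to
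\begin{equation}
\kT\,\phi\big(\sqrt{2\eta_{\rm q}/\pi}\big)\geq\frac{\eta_{\rm q}}{\pi}\,\kT .
\end{equation}
For $\eta_{\rm q}=1$ the limit exceeds $0.36\,\kT$ per sample. A counter that rarely clicks has instead $D=O(1-V)$ and hence $\eta\to0$, which is consistent with the vanishing cost per step in Ref.~\cite{Ferraz}.

Postponing the erasure does not help. Let $n$ independent qubits in the state $\mathbf 1/2$ undergo nondemolition measurements by the same apparatus, with each outcome registered by a projection of M before the next qubit arrives. The apparatus may keep any quantum state between steps, and it is erased only once, at the end. Then
\begin{equation}
W\geq\kT\sum_{j=1}^n\phi(\sqrt{\eta_j}),
\label{stream}
\end{equation}
where $\eta_j$ is computed for step $j$ with the earlier qubits and outcomes averaged over. A collective measurement that registers all $n$ outcomes at the end is not covered by this statement.

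We now describe a four-level memory that attains (\ref{main}). Its standard sector $\mathbf H_0$ is a pointer qubit with $\hat H_0=-\kT\,\ath(r)X$, where $0\leq r<1$, so that $\gamma_0=(\mathbf 1+rX)/2$. Partially polarized qubits are familiar as which-path markers~\cite{Schwindt}. The sectors $\mathbf H_1$ and $\mathbf H_2$ are one-dimensional. The measurement first applies $\exp(i\theta Z\otimes Y/2)$ to S and the pointer, with $0<\theta\leq\pi/2$. This turns the Bloch vector of the pointer into $r(\cos\theta,0,\pm\sin\theta)$, according to the path. It then exchanges $\mathbf H_0$ with $\mathbf H_1\oplus\mathbf H_2$, sending the two eigenvectors of the pointer's $Z$ to the two outcome states. We obtain
\begin{equation}
f=0,\quad D=r\sin\theta,\quad V=\cos\theta,\quad\eta=r^2,
\end{equation}
which covers all $D,V\geq0$ with $D^2+V^2<1$.

To erase, we undo the exchange. This leaves the pointer with $\langle X\rangle=0$, whatever the outcome probabilities. We then use the standard stepwise protocol~\cite{RW}: the pointer is swapped in turn with $m$ bath qubits, of which the $j$th has Hamiltonian $-\kT\,\ath(jr/m)X$. The polarization of the $j$th qubit drops from $jr/m$ to $(j-1)r/m$, and the memory ends exactly in $\gamma_0$. The total work is the energy gained by the bath,
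\begin{equation}
W=\kT\,\frac rm\sum_{j=1}^m\ath\frac{jr}m\ \longrightarrow\ \kT\phi(r)
\label{sum}
\end{equation}
as $m\to\infty$, because $\phi'=\ath$. The energies of the outcome states only shift work between measurement and erasure, as the asymmetry of the memory does in Ref.~\cite{SU}.

The work (\ref{sum}) is the same for every input. For $\rho_x=|x\rangle\langle x|$ and any weights, $\delta=2w_0w_1(1-\cos\theta)$. As $\theta\to0$, $I$ tends to zero and the arguments of $\phi$ in (\ref{excess}) and (\ref{general}) tend to $r$. Both bounds are therefore attained in the weak limit.

For the converse to (\ref{excess}), take $\theta=\pi/2$. Add to $\mathbf H_0$ a third level of canonical weight $v$, omitting it if $v=0$. This level is not coupled to S or to the bath qubits, and it is exchanged with a third outcome state. Then $V=v$, $D=(1-v)r$, and $I=(1-v)\phi(r)$. The swaps take place with probability $1-v$, so $W\to(1-v)\kT\phi(r)=\kT I$. This covers all $D,V\geq0$ with $D+V<1$.

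We turn to the proofs of the lower bounds. Klein's inequality, applied to $\sigma'$ and $\sum_kp_k\gamma_k\otimes\gamma^{\rm B}$, gives
\[
\kT S(\sigma')\leq\kT H+\tr(\hat H^{\rm A}\sigma')-\sum_kp_kF_k-F^{\rm B}.
\]
We subtract $\kT S(\sigma)=\tr(\hat H^{\rm A}\sigma)-F_0-F^{\rm B}$ and use (\ref{eras}). The result is the familiar estimate~\cite{ANR}
\begin{equation}
W\geq\kT\Delta S,\qquad\Delta S=S(\sigma')-S(\sigma).
\label{entropy}
\end{equation}
It remains to bound $\Delta S$. From here on $\sigma$ may be any state, and $\{P_k\}$ any complete set of orthogonal projectors.

\emph{Lemma.} Let $\Psi$ be a unit vector of two systems of equal dimension, with marginal $\Omega$ on the first. Let $J$ be a Hermitian unitary on the first system. There is a Hermitian operator $G$ on the second system, with $\|G\|\leq1$, such that
\begin{equation}
\re\langle\Psi|L(J-G)|\Psi\rangle=0
\label{orth}
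\end{equation}
for every Hermitian $L$ on the second system, and such that $r=\|(J-G)\Psi\|$ satisfies $r\leq1$ and
\begin{equation}
\phi(r)\leq S(\bar\Omega)-S(\Omega),\qquad\bar\Omega=\tfrac12(\Omega+J\Omega J).
\label{lemma}
\end{equation}

In words, a reading that adds little entropy can be predicted from a system that purifies the one being read. The operator $G$ is the one in the purification formula for the quantum Fisher information~\cite{Marvian}, which here equals $4r^2$. The passage to classical weights below follows Nussbaum and Szko{\l}a~\cite{NS}.

To prove the Lemma, write $\Psi=\sum_i\sqrt{\lambda_i}|i\rangle|i\rangle$ in complete Schmidt bases, and set
\[
c_{ij}=\frac{2\sqrt{\lambda_i\lambda_j}}{\lambda_i+\lambda_j},\qquad
u_{ij}=\frac{\lambda_j-\lambda_i}{\lambda_i+\lambda_j},
\]
with both equal to zero if $\lambda_i=\lambda_j=0$. Define $\langle j|G|i\rangle=c_{ij}J_{ij}$. The matrix $c_{ij}=\int_0^\infty2\sqrt{\lambda_i\lambda_j}\,e^{-t(\lambda_i+\lambda_j)}dt$ is positive semidefinite, with diagonal entries at most $1$. Entrywise multiplication by such a matrix does not increase the operator norm~\cite{Bhatia}, so $\|G\|\leq1$.

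The component of $(J-G)\Psi$ along $|i\rangle|j\rangle$ is $\sqrt{\lambda_j}\,u_{ij}J_{ij}$. Hence the expectation in (\ref{orth}) is $\sum_{ij}\sqrt{\lambda_i\lambda_j}\,u_{ij}L_{ij}J_{ij}$. It is imaginary, since $u$ is antisymmetric and $L,J$ are Hermitian. Moreover, with $m_{ij}=(\lambda_i+\lambda_j)/2$,
\begin{equation}
r^2=\sum_{ij}\pi_{ij}u_{ij}^2,\qquad\pi_{ij}=m_{ij}|J_{ij}|^2.
\label{r2}
\end{equation}
The matrix $|J_{ij}|^2$ is doubly stochastic, so $\pi$ is a probability distribution and $r\leq1$.

The Golden--Thompson inequality $\tr\,e^{A+B}\leq\tr(e^Ae^B)$ for Hermitian $A,B$~\cite{Bhatia} gives
\[
\tr\,e^{-t\bar\Omega}\leq\tr\big(e^{-t\Omega/2}Je^{-t\Omega/2}J\big)=\sum_{ij}|J_{ij}|^2e^{-tm_{ij}}.
\]
We insert this into the representation
\[
y\ln y=\int_0^\infty\big[e^{-ty}-1+y(1-e^{-t})\big]\frac{dt}{t^2},\quad y\geq0,
\]
whose two sides vanish at $y=0,1$ and have the same second derivative. The constant and linear terms contribute equally to the trace and to the sum over $i,j$, by double stochasticity. Therefore $S(\bar\Omega)\geq-\sum_{ij}|J_{ij}|^2m_{ij}\ln m_{ij}$. We also have $S(\Omega)=-\frac12\sum_{ij}|J_{ij}|^2(\lambda_i\ln\lambda_i+\lambda_j\ln\lambda_j)$. Subtracting, we find
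\[
S(\bar\Omega)-S(\Omega)\geq\sum_{ij}\pi_{ij}\,\phi(|u_{ij}|)\geq\phi(r),
\]
where the last step uses (\ref{r2}) and the convexity of $\phi$ in $r^2$. This proves the Lemma.

The remaining proofs share the following notation. Let $\psi$ purify $\rho$ with a copy R of S, and let $\varphi$ purify $\sigma$ with a copy Q of A. Put $\Psi=U(\psi\otimes\varphi)$. We write $\langle\cdot\rangle$ for expectations in $\Psi$ and $\Omega=U(\rho\otimes\sigma)U^\dagger$ for its marginal on S+A. Since $U$ does not act on R or Q, the marginal on R+Q is a product $\rho_{\rm R}\otimes\sigma_{\rm Q}$. Let $K=\sum_kz_kP_k$, where $z_k=1$ if $p(k|0)\geq p(k|1)$ and $z_k=-1$ otherwise. The map $\mathcal P(\cdot)=\sum_kP_k(\cdot)P_k$ does not decrease entropy, and $\mathcal P(K\cdot K)=\mathcal P(\cdot)$.

We first prove (\ref{robust}). With $\psi=(|00\rangle+|11\rangle)/\sqrt2$,
\[
D=\langle Z_{\rm R}K\rangle,\quad V=\langle X_{\rm R}X_{\rm S}\rangle,\quad1-2f=\langle Z_{\rm R}Z_{\rm S}\rangle.
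\]
Apply the Lemma to $\Psi$ with $J=X_{\rm S}K$, obtaining $G$ on R+Q. The state $\mathcal P(\bar\Omega)$ has marginal $\sigma'$ on A, so subadditivity gives $S(\bar\Omega)\leq\ln2+S(\sigma')$. Since $S(\Omega)=\ln2+S(\sigma)$, we obtain $\phi(r)\leq\Delta S$. It now suffices to show that
\begin{equation}
D\leq\sqrt{1-V^2}\,\big(r+2\sqrt f\,\big).
\label{key}
\end{equation}

Let $N=X_{\rm S}-VX_{\rm R}$, so that $\|N\Psi\|^2=1-V^2$. Let $G_\pm=(G\pm Z_{\rm R}GZ_{\rm R})/2$. We have $NZ_{\rm R}J=Z_{\rm R}K-VX_{\rm R}Z_{\rm R}J$, and the last operator is anti-Hermitian. Hence
\begin{align}
D={}&\re\langle NZ_{\rm R}(J-G)\rangle+\re\langle NZ_{\rm R}G_+\rangle\nonumber\\
&+\re\langle NZ_{\rm R}G_-\rangle.
\label{three}
\end{align}
The third term vanishes. Indeed, $X_{\rm S}Z_{\rm R}G_-$ is anti-Hermitian, and $\langle X_{\rm R}Z_{\rm R}G_-\rangle=\frac12\tr[(XZ\otimes\sigma_{\rm Q})G_-]$ is the trace of an anti-Hermitian operator times a Hermitian one. By the Cauchy--Schwarz inequality, the first two terms sum to at most $\sqrt{1-V^2}\,(r+\|G_+\Psi\|)$.

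To bound $\|G_+\Psi\|$, note that $\langle G_+G_-\rangle=0$, because conjugation by $Z_{\rm R}$ preserves the marginal on R+Q and reverses the sign of $G_+G_-$. Equation~(\ref{orth}) with $L=G_+$ then gives $\|G_+\Psi\|^2=\langle JG_+\rangle$. Decompose $\Psi=\Psi_++\Psi_-$ into eigenvectors of $Z_{\rm R}Z_{\rm S}$ with eigenvalues $\pm1$, so that $\|\Psi_-\|^2=f$. The operator $Z_{\rm R}Z_{\rm S}$ commutes with $G_+$ and anticommutes with $J$. Thus
\begin{align*}
\|G_+\Psi\|^2&=2\,\re\langle\Psi_-|JG_+|\Psi_+\rangle\\
&\leq2\sqrt f\,\|G_+\Psi_+\|\leq2\sqrt f\,\|G_+\Psi\|.
\end{align*}
This proves (\ref{key}), and with it (\ref{robust}) and (\ref{main}).

For (\ref{stream}), we apply $\Delta S\geq\phi(\sqrt\eta)$ at each step, taking for $\sigma$ the average state of the apparatus before that step. This is allowed because the incoming qubit is independent of the apparatus. The entropy increments add, and a final projection onto the sectors of M cannot lower the entropy. We then apply (\ref{entropy}) to the whole sequence.

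We next prove (\ref{excess}). As $f=0$, we have $U(|x\rangle\otimes\varphi)=|x\rangle\otimes a_x$, where $a_0,a_1$ are unit vectors of A+Q with the same marginal on Q, and $V=\re\langle a_0|a_1\rangle$. Their marginals $\sigma_x$ on A have entropy $S(\sigma)$. Apply the Lemma to each $a_x$ with $J=K$, obtaining $G_x$ and $r_x$ with $S(\mathcal P\sigma_x)\geq S(\sigma)+\phi(r_x)$. Holevo's bound gives $S(\sigma')\geq I+\frac12\sum_xS(\mathcal P\sigma_x)$. By convexity,
\begin{equation}
\Delta S\geq I+\phi\Big(\frac{r_0+r_1}2\Big).
\label{holevo}
\end{equation}

Let $O_x=K-G_x$ and $e=a_0-a_1$. An operator on Q has the same mean in $a_0$ and $a_1$, so $2D=\langle a_0|O_x|a_0\rangle-\langle a_1|O_x|a_1\rangle$ for either $x$. We substitute $a_1=a_0-e$ for $x=0$ and $a_0=a_1+e$ for $x=1$, and add:
\[
4D=2\sum_x\re\langle e|O_x|a_x\rangle+\langle e|(G_0-G_1)|e\rangle.
\]
Equation~(\ref{orth}) with $L=\mathbf 1$ shows that $\langle a_x|O_x|a_x\rangle=0$. In the sum we may therefore replace $e$ by $Va_0-a_1$ for $x=0$ and by $a_0-Va_1$ for $x=1$. Both vectors have norm $\sqrt{1-V^2}$. The last term is at most $2\|e\|^2=4(1-V)$. Hence $D+V-1\leq\sqrt{1-V^2}\,(r_0+r_1)/2$, and (\ref{excess}) follows from (\ref{holevo}).

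Finally, we prove (\ref{general}). Apply the Lemma to $\Psi$ with $J=K$. Subadditivity within each sector gives $S(\mathcal P\Omega)\leq S(\sigma')+\sum_kp_kS(\rho'_k)$. Since $S(\bar\Omega)\leq S(\mathcal P\Omega)$ and $S(\Omega)=S(\rho)+S(\sigma)$, we obtain
\begin{equation}
\Delta S\geq I+\phi(r).
\label{gen1}
\end{equation}

Let $\Pi=|\psi\rangle\langle\psi|$, $\Psi_1=\Pi\Psi$, and $\Psi_2=\Psi-\Psi_1$. Then $\Psi_1$ is the product of $\psi$ and a vector of A+Q, and $\|\Psi_2\|^2=\delta$. The operator $\bar G=\langle\psi|G|\psi\rangle$ acts on Q alone and has norm at most $1$. Put $O=K-\bar G$. From $\Pi(K-G)\Psi=O\Psi_1-\Pi G\Psi_2$ we get
\begin{equation}
\|O\Psi_1\|\leq r+\sqrt\delta.
\label{gen2}
\end{equation}

Since $w_0\rho_0\leq\rho$, there is an operator $0\leq E\leq\mathbf 1$ on R with $\tr_{\rm R}(E\Pi)=w_0\rho_0$. Let $C=(E-w_0)/\sqrt{w_0w_1}$. Then $\langle\psi|C|\psi\rangle=0$, $\|C\psi\|\leq1$ because $E^2\leq E$, and $\|C\|\leq\sqrt{w_1/w_0}$. Also $\tr_{\rm R}(C\Pi)=\sqrt{w_0w_1}\,(\rho_0-\rho_1)$, so that $\langle CK\rangle=2\sqrt{w_0w_1}\,D$. The independence of R and Q gives $\langle C\bar G\rangle=0$. The product form of $\Psi_1$ gives $\langle\Psi_1|CO|\Psi_1\rangle=0$ and $\|CO\Psi_1\|\leq\|O\Psi_1\|$. By (\ref{gen2}) and $\|O\|\leq2$,
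\begin{align*}
2\sqrt{w_0w_1}\,D&=2\,\re\langle\Psi_2|CO|\Psi_1\rangle+\langle\Psi_2|CO|\Psi_2\rangle\\
&\leq2\sqrt\delta\,(r+\sqrt\delta)+2\delta\|C\|.
\end{align*}
As $1+\|C\|\leq1+w_1/w_0=1/w_0$, we conclude that $r\geq D\sqrt{w_0w_1/\delta}-\sqrt\delta/w_0$. Together with (\ref{gen1}), this proves (\ref{general}).

Two limits on observation date from the late 1920s. Bohr held that learning the path of a particle spoils its interference, and Szilard held that learning its position has a thermodynamic price~\cite{Szilard}. The first idea became the duality relation~\cite{WZ,Englert}. The second led, through Landauer and Bennett~\cite{Landauer,Bennett}, to the bound $\kT I$~\cite{SU}. For two equiprobable paths, inequality~(\ref{main}) joins them. At $V=0$ it is the mutual-information cost of a binary symmetric record, and at a budget of $\kT\ln2$ it is the duality relation. In between, the minimal work depends only on how close the detector comes to the quantum limit.

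\end{document}
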